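# Bandit Feedback Forces a Trade-off between Set Size and Out-of-Distribution Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized prediction set should recall each of $K$ normal classes with probability $1-\gamma$, contain few labels, and be empty on out-of-distribution (OOD) inputs. Wang and Qiao (2025) learn such sets from $T$ rounds of bandit feedback, weighting the last two goals by $\lambda$ and $1-\lambda$. We show that bandit feedback itself puts these two goals in conflict.

Let the data be i.i.d., let $\gamma\le1/4$, and let every normal class have probability at least $p\le 1/(8K)$. Require recall in expectation, and put $n=\gamma pT$. For $n\ge K$ and $n^{-1/2}\lesssim\sigma\lesssim\sqrt{K/n}$, we construct problems with two candidate predictors in which the best feasible candidate is the same for both goals. Nevertheless, every learner whose normalized size regret is at most $\sigma$ has OOD regret $\Omega(K/(n\sigma))$. This is tight for $n\ge K^3$. With full feedback, both regrets are $O(\sigma)$ once $\sigma\gtrsim\sqrt{(\log K)/n}$.

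For classes of $N$ predictors and $n\ge K^3$, we prove that the minimax weighted regret has order
$$\min\Big\{1,\sqrt{\big(\log N+(1-\lambda)K\big)/n}\Big\}$$
for every $\lambda\in[0,1]$.

## 1 Introduction

A set-valued classifier can express two kinds of doubt. It returns several labels when an input is ambiguous, and none when the input appears to belong to no known class. A diagnostic system, for example, should list the plausible diseases and also recognize an unfamiliar one. It may have to learn both tasks by testing one disease per patient.

Three lines of work bear on this problem. (1) Offline methods minimize set size under class-specific recall constraints (Sadinle et al., 2019), and some report OOD inputs by empty sets (Guan and Tibshirani, 2022; Wang and Qiao, 2023). Han et al. (2026) give label-complexity lower bounds for class-conditional sets under distribution shift. (2) Online methods control coverage from partial feedback, without an OOD objective (Wang and Qiao, 2024; Ge et al., 2024; Gollapudi et al., 2026; Yang et al., 2026). (3) Learning theory measures the cost of having many labels or constraints. In bandit classification, the number of labels enters the sample complexity polynomially only through a lower-order term (Erez et al., 2026). Learning uniformly over $K$ distributions that can be sampled on demand costs an additive term of order $K$, up to a logarithm (Haghtalab et al., 2022; Soma et al., 2022).

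BanditGPS (Wang and Qiao, 2025) combines recall control, set size and OOD detection under bandit feedback. Its authors report $\tilde O(T^{-1/2})$ regret for wide networks, assuming bounded multipliers and importance weights. They give no lower bound. Their weight $\lambda$ expresses a preference between set size and OOD detection, which can conflict even when the distribution is known. We ask whether learning from bandit feedback creates a further conflict.

It does, and we make three contributions. First, we prove that the product of the two regrets can be forced to be of order $K/n$, in the range stated in the abstract. To our knowledge, this is the first trade-off of its kind. Second, we determine the minimax regret for finite classes, up to a logarithm in one term that is negligible for $n\ge K^3$. The additive $K$ of on-demand sampling becomes $(1-\lambda)K$, so OOD detection accounts for all of it. Third, we transfer the lower bounds to the hinge losses of BanditGPS, for score classes that contain our hard predictors.

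Section 2 defines the problem. Section 3 gives the hard instance and the algorithm, and Section 4 states the theorems. Sections 5 and 6 discuss their scope and conclude. All proofs are in the Appendix.

## 2 Preliminary

**Bandit Feedback:** The pairs $(X_t,Y_t)$ are i.i.d. with law $P$, and $Y_t\in[K]\cup\{\mathrm{ood}\}$. In round $t$, a possibly randomized learner sees $X_t$ and outputs $S_t\subseteq[K]$. It then pulls any arm $A_t\in[K]\cup\{\mathrm{ood}\}$ and observes $\mathbf 1\{A_t=Y_t\}$. Under full feedback it observes $Y_t$.

Throughout, $K\ge2$, $0<\gamma\le1/4$, $0<p\le1/(8K)$ and $n=\gamma pT$. Let $\mathcal P$ be the set of laws with $P(Y=k)\ge p$ for all $k\in[K]$. The learner knows $K,\gamma,p$ and a class $\mathcal H$ of at most $N$ predictors $h:\mathcal X\to2^{[K]}$. We take $N\ge2$ and write $d=\log_2N$.

**Recall Control:** Define the miss rate and the relative violation
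$$m_k(h)=P(k\notin h(X)\mid Y=k),\qquad v_k(h)=m_k(h)/\gamma-1 .$$
A predictor is *feasible* if $v_k(h)\le0$ for all $k$. A learner is *valid* under $P$ if
$$\frac1T\sum_{t=1}^T\mathbb P(k\in S_t\mid Y_t=k)\ge1-\gamma\qquad\text{for all }k\in[K].$$
As in Theorem 5 of Wang and Qiao (2025), this probability includes the learning history.

**Regret:** The loss that BanditGPS relaxes is
$$c_\lambda(S)=\lambda|S|/K+(1-\lambda)\mathbf 1\{S\ne\emptyset\}.$$
Write $c_\lambda(h)=\mathbb E\,c_\lambda(h(X))$. When $\mathcal H$ has a feasible member, put
$$R_\lambda(P)=\frac1T\sum_{t=1}^T\mathbb E\,c_\lambda(S_t)-\min_{h\in\mathcal H\text{ feasible}}c_\lambda(h).$$
We call $R_1$ the *size regret* and $R_0$ the *OOD regret*. The minimax regret is
$$R^*_\lambda=\sup_{\mathcal X,\ |\mathcal H|\le N}\ \inf_{\text{learners valid on }\mathcal P}\ \sup_P R_\lambda(P),$$
where $P\in\mathcal P$ ranges over laws with a feasible member of $\mathcal H$.

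Functions on $\mathcal H$ are extended linearly to distributions on $\mathcal H$. The letters $c_0$ and $C$ denote positive absolute constants, which we do not optimize.

## 3 Methodology

**The Hard Instance:** Fix $\epsilon\in(0,1/2]$. Let $X=(Z,U)$, where $U$ is uniform on $[0,1]$ and independent of $(Z,Y)$. Set
$$P(Z=k)=p\quad(k\in[K]),\qquad P(Z=0)=p_0:=1-Kp,\qquad \beta=\frac{\gamma p}{(1-\gamma)p_0}.$$
If $Z=k\ge1$, then $Y=k$. If $Z=0$, then $Y=k$ with probability $\beta(1+\theta_k)$ for each $k\in[K]$, and $Y=\mathrm{ood}$ otherwise.

Group the classes into $J=\lfloor K/2\rfloor$ pairs. Each $(\theta_{2i-1},\theta_{2i})$ is $(0,0)$, $(\epsilon,-\epsilon)$ or $(-\epsilon,\epsilon)$, and an unpaired class has $\theta_K=0$. The resulting laws $P_\theta$ form a finite family $\mathcal P_\epsilon\subset\mathcal P$.

For $r\in[0,1]$, let $h_r$ output $\{Z\}$ when $Z\ge1$. When $Z=0$, let it output $[K]$ if $U<r$ and $\emptyset$ otherwise. Then
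$$m_k(h_r)=\gamma\,\frac{(1-r)(1+\theta_k)}{1+\gamma\theta_k},\qquad c_\lambda(h_r)=c_\lambda(h_0)+p_0r .$$
Take $\mathcal H=\{h_0,h_\epsilon\}$. For every $\lambda$, the best feasible predictor is $h_0$ if $\theta=0$ and $h_\epsilon$ otherwise. It rejects an OOD input with probability at least $1-\epsilon$.

The following heuristic explains the trade-off. A learner has time to measure about $n\epsilon^2$ classes to accuracy $\epsilon$, which is a fraction $\rho=n\epsilon^2/K$ of them. Suppose it measures a random subset and adds only the labels that it finds deficient. To control recall in expectation, it must add each such label with probability about $\epsilon/\rho$. This costs little in size. However, one added label destroys an empty set, so the OOD cost is $\epsilon/\rho=K/(n\epsilon)$. The Appendix proves that no adaptive learner does better by more than a constant factor.

**Draws and Audits:** Our algorithm follows this heuristic at several accuracies at once. A *draw from class $k$* pulls arm $k$ until it succeeds, and returns that context. An unlabeled draw takes one round.

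Fix $\epsilon\in\{2^{-4},2^{-5},\dots\}$ and put
$$\rho=\max\{1-\lambda,4\epsilon\},\qquad u=\epsilon/\sqrt\rho\le1/8,\qquad \tau_j=2^j\epsilon .$$
The *levels* are the integers $j\ge0$ with $\tau_j\le2$. A *level-$j$ audit* of class $k$ takes $\lceil200(j+1)/(\gamma\tau_j^2)\rceil$ draws from it. The audit *flags* a predictor, or a mixture of predictors, if its empirical miss rate exceeds $\gamma(1+\tau_j/2)$. Every draw below is fresh.

**Step 1, Penalizing Average Violation:** At each level $j$, audit $\lceil3^jd\rceil$ independent uniformly random classes. Let $\hat f_j(h)$ be the fraction of these audits that flag $h$. Also compute empirical miss rates $\hat m_k(h)$ from $b=\lceil(K+d)/(K\gamma\epsilon)\rceil$ draws per class, and empirical losses $\hat c(h)$ from $\lceil d/\epsilon^2\rceil$ unlabeled draws. Define
$$\hat V(h)=4\sum_j\tau_j\hat f_j(h)+\frac2K\sum_{k=1}^K\Big(\frac{\hat m_k(h)}\gamma-2\Big)_+,\qquad a(h)=\hat c(h)+32\hat V(h).$$

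**Step 2, Balancing the Classes:** Put $\kappa=16\rho$, $\eta=u/\sqrt K$ and $M=\lceil(K+d)/(\gamma u^2)\rceil$. Add a dummy class $0$, and start from $G_0=0\in\mathbb R^{K+1}$. For $i=1,\dots,M$, do the following.

1. Set $w_{i,k}=[\eta(\nu_i-G_{i-1,k})]^{-2}$ for $0\le k\le K$, where $\nu_i>\max_kG_{i-1,k}$ makes these weights sum to one.
2. Set $Q_i(h)\propto\exp\big(-u\,[\,i\gamma a(h)/\kappa+\sum_{l<i}\ell_l(h)\,]\big)$.
3. Select class $k\in[K]$ with probability $\pi_{i,k}=w_{i,k}/2+1/(2K)$ and draw $X$ from it. With the remaining probability, select none.
4. Set $g_{i,0}(h)=\gamma$ and $g_{i,k}(h)=\mathbf 1\{k\text{ selected},\,k\notin h(X)\}/\pi_{i,k}$ for $k\in[K]$.
5. Set $\ell_i(h)=\sum_{k=0}^Kw_{i,k}g_{i,k}(h)$ and $G_{i,k}=G_{i-1,k}+g_{i,k}(Q_i)$.

Return
$$\bar Q=\frac1M\sum_iQ_i,\qquad \hat z=\frac{\max_kG_{M,k}}{\gamma M}-1\ge0,\qquad \zeta=2\hat z+\frac\epsilon\rho .$$

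**Step 3, Adding Labels:** For each level with $\tau_j\le\min\{\zeta,1/4\}$, audit a uniformly random subset of $\min\{K,\lceil3^j\rho K\rceil\}$ classes. Let $\rho_j$ be the fraction of classes audited, so that $\rho_j\ge4\tau_j$. Let $r_k$ be the largest value of $4\tau_j/\rho_j$ among the levels at which an audit of class $k$ flagged $\bar Q$. If there is none, let $r_k=0$.

On a new input $x$, output $[K]$ with probability $6\epsilon$. Otherwise sample $h\sim\bar Q$ and an independent uniform $U'\in[0,1]$, and output
$$h(x)\cup\{k:r_k>U'\}.$$

The series $\sum_j(j+1)(3/4)^j$ converges. Hence the three steps use at most
$$B(\epsilon)=\frac C\gamma\Big(\frac{d+(1-\lambda)K}{\epsilon^2}+\frac K\epsilon\Big)\tag{1}$$
draws, where we take $C\ge1$.

**The Online Learner:** Use epochs of lengths $T'=1,2,4,\dots$. In each epoch, run the three steps with the smallest $\epsilon$ satisfying $B(\epsilon)\le pT'/2$, and predict with the resulting rule during the next epoch. Predict $[K]$ in the first round, and whenever the preceding epoch had no such $\epsilon$ or did not finish its draws.

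**Origins of the Techniques:** Step 2 adapts the game of Haghtalab et al. (2022). It uses Hedge (Freund and Schapire, 1997) and the polynomial potential of Audibert and Bubeck (2009), which Soma et al. (2022) applied to such games. Sampling separately from predicting appears in Avner et al. (2012). The audit levels follow Levin's work investment strategy (see Berman et al., 2014), and their reweighting resembles the debiasing of Rhee and Glynn (2015). The sparse-prior argument for the lower bound is related in spirit to Razborov (1992) and to query complexity in expectation (Kaniewski et al., 2015).

## 4 Main Theorems

The maxima in the first theorem are over $\mathcal P_\epsilon$. Its range of $\sigma$ is nonempty once $K$ exceeds an absolute constant.

**Theorem 1 (Trade-off).** *Let $n\ge K$ and $Cn^{-1/2}\le\sigma\le c_0\sqrt{K/n}$. Consider the hard instance with $\epsilon=48\sigma$.*

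*(a) Every bandit learner that is valid on $\mathcal P_\epsilon$ and has $\max R_1\le\sigma$ satisfies*
$$\max R_0\ge c_0\,\frac K{n\sigma}.$$

*(b) If $n\ge K^3$, some bandit learner valid on $\mathcal P$ has $\max R_1\le\sigma$ and $\max R_0\le CK/(n\sigma)$.*

*(c) If $\sigma\ge C\sqrt{(\log K)/n}$, some full-feedback learner valid on $\mathcal P$ has $\max R_1\le\sigma$ and $\max R_0\le C\sigma$.*

Take $\sigma$ of order $\sqrt{(\log K)/n}$, the size regret in part (c). A bandit learner that matches this size regret must multiply the OOD regret by a factor of order $K/\log K$. Part (a) covers every policy for pulling arms, including policies that use the OOD arm.

**Theorem 2 (Minimax regret).** *For all $N\ge2$, $T\ge1$ and $\lambda\in[0,1]$, put $\Delta=\sqrt{(d+(1-\lambda)K)/n}$. Then*
$$c_0\min\Big\{1,\ \Delta+\frac Kn\Big\}\ \le\ R^*_\lambda\ \le\ C\min\Big\{1,\ \Delta+\frac Kn\log\Big(e+\frac nK\Big)\Big\}.$$
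*In particular, $R^*_\lambda\asymp\min\{1,\Delta\}$ for $n\ge K^3$. The learner of Section 3 attains the upper bound and has recall at least $1-\gamma$ in every round. If validity and regret are evaluated only in round $T$, the minimax regret has order $\min\{1,\Delta+K/n\}$ for every $T$.*

At $\lambda=1$, the leading term depends on $K$ only through $p$. At fixed $\lambda<1$, a term of order $\sqrt{K/n}$ remains even for two predictors. The next result shows that this term comes from the feedback.

**Proposition 3 (Full feedback).** *For every $\lambda$, some full-feedback learner valid on $\mathcal P$ has $R_\lambda\le C\sqrt{(d+\log K)/n}$.*

Finally, consider learners that output scores $f_t(X_t)\in\mathbb R^K$. BanditGPS uses the loss
$$\frac\lambda K\sum_k(1+f^k)_++(1-\lambda)\big(1+\max_kf^k\big)_+ .$$
Suppose that, for some $\alpha\in[0,1]$ and all $k$,
$$\frac1T\sum_{t=1}^T\mathbb E\big[(1-f_t^k(X_t))_+\mid Y_t=k\big]\le2\gamma(1+\alpha).\tag{2}$$
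The proof of Theorem 5 of Wang and Qiao (2025) derives this form of recall control, with their tolerance equal to $2\gamma$. It gives $\alpha=O(1/T)$ for bounded multipliers and a constant dual step size. Let $R^{\rm hinge}_\lambda$ be the expected regret in this loss against the best member of a score class that satisfies (2) with $\alpha=0$.

**Corollary 4 (Hinge losses).** *(a) If the score class contains the $\pm1$ encodings of the hard predictors, then Theorem 1(a) and the lower bound of Theorem 2 hold for learners satisfying (2), with $R_\lambda^{\rm hinge}/2+\alpha$ in place of $R_\lambda$.*

*(b) Suppose instead that the comparator's loss and constraints are evaluated on the realized sample, as in Wang and Qiao (2025). Suppose the class contains, for all $r\in[0,1]$, the score $f_r$ that encodes $\{Z\}$ when $Z\ge1$ and equals $(2r-1,\dots,2r-1)$ when $Z=0$. Then Theorem 1(a) holds with $R_\lambda^{\rm hinge}/2+\alpha+5\sqrt{\log(K+1)/n}$ in place of $R_\lambda$.*

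## 5 Discussions

The lower bounds require recall only on average over rounds and histories, so they also apply to stronger requirements. The upper bound depends on this averaging over histories. Given a particular history, an unaudited class may have recall below $1-\gamma$.

Our algorithm enumerates a finite class. It needs no assumption on multipliers or importance weights, but we do not prove a matching upper bound for neural networks. Corollary 4 applies to a network class only when that class contains the specified scores. We also leave open whether the logarithm in Theorem 2 is necessary for time-averaged regret.

## 6 Conclusions

Under bandit feedback, small prediction sets and accurate OOD detection can conflict even when one predictor is best for both. On our instances, the product of the two regrets must be of order at least $K/n$ throughout the range of Theorem 1. For finite classes and $n\ge K^3$, auditing random subsets of classes attains the optimal weighted regret, in which the additive cost of the $K$ recall constraints is $(1-\lambda)K$.

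## A Appendix

In the lower bounds, $I$ is an independent uniform index in $[T]$. The same proofs with $I=T$ give the statement about the last round. We repeatedly use that $Y_I$ and $S_I$ are conditionally independent given $X_I$.

### A.1 Proof of Theorem 1(a)

In the hard instance, $p_0\ge7/8$ and $\beta\le2\gamma p\le1/(16K)$. Define
$$q_k(\theta)=\mathbb P_\theta(Z_I=0,\ k\in S_I),\qquad F(\theta)=\mathbb P_\theta(Z_I=0,\ S_I\ne\emptyset),$$
and let $\bar q=K^{-1}\sum_kq_k\le F$.

**Lemma 5.** *For a learner valid on $\mathcal P_\epsilon$, we have $q_k(\theta)\ge3\epsilon/8$ whenever $\theta_k=\epsilon$. Moreover, for every $\lambda$,*
$$R_\lambda(P_0)\ge\bar q(0)/2,\qquad R_\lambda(P_\theta)\ge(1-\lambda)F(\theta)/2-\epsilon .\tag{3}$$

*Proof.* Let $o_k=\mathbb P_\theta(Z_I=k,\ k\notin S_I)$. Validity says that
$$o_k+\beta(1+\theta_k)(p_0-q_k)\le\gamma\big(p+p_0\beta(1+\theta_k)\big).$$
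Since $(1-\gamma)p_0\beta=\gamma p$, this becomes
$$0\le o_k\le\beta(1+\theta_k)q_k-\gamma p\theta_k .$$
For $\theta_k=\epsilon$, it gives $q_k\ge(1-\gamma)p_0\epsilon/(1+\epsilon)\ge3\epsilon/8$. Summing over $k$ and using $\sum_k\theta_k=0$ gives $\sum_ko_k\le\frac32K\beta\bar q\le\bar q/2$.

At $Z=k$, the learner can save loss relative to $h_0$ only by omitting $k$, and it then saves at most one. Hence
$$\mathbb E\,c_\lambda(S_I)-c_\lambda(h_0)\ge\lambda\bar q+(1-\lambda)F-\sum_ko_k\ge\tfrac12\big(\lambda\bar q+(1-\lambda)F\big).\tag{4}$$
The comparator is $h_0$ when $\theta=0$, and costs at most $\epsilon$ more otherwise. This proves (3). ∎

**Lemma 6.** *Suppose that $n\epsilon^2\ge1$, the learner is valid on $\mathcal P_\epsilon$, and $\bar q(0)\le\epsilon/24$. Then*
$$\max_\theta F(\theta)\ge\frac K{330\,n\epsilon}.$$

*Proof.* The transcript consists of $I$, the learner's random seed, and all contexts and feedback bits. The law of the contexts does not depend on $\theta$. Neither does the law of the feedback at $Z\ge1$, or that of the OOD arm at $Z=0$, because $\sum_k\theta_k=0$.

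For $k\le2J$, let $\theta^{(k)}$ have entry $\epsilon$ at $k$, entry $-\epsilon$ at the partner of $k$, and zeros elsewhere. Let $L_k$ be the transcript likelihood ratio of $\theta^{(k)}$ to $0$. It involves only rounds with $Z=0$ in which an arm of this pair is pulled. The likelihood ratio of a general $\theta$ is therefore $\prod_{k:\theta_k=\epsilon}L_k$.

*A lower bound on the product of the ratios.* Let $H$ count the successful pulls of normal arms at $Z=0$. A round that involves pair $i$ contributes the factor $1-\epsilon^2$ to $L_{2i-1}L_{2i}$ if the pull succeeds. Otherwise it contributes $1-\epsilon^2\beta^2/(1-\beta)^2$. Thus $L_{2i-1}L_{2i}\le1$. Using $1-y\ge e^{-2y}$ on $[0,1/2]$ and $T\beta^2/(1-\beta)^2\le n$, we get
$$\prod_{i=1}^J\sqrt{L_{2i-1}L_{2i}}\ge e^{-\epsilon^2(H+n)} .$$

Under every $\theta$, each round increases $H$ with conditional probability at most $p_0\beta(1+\epsilon)\le2\gamma p$. Hence $\mathbb E_\theta2^H\le e^{2n}\le2^{3n}$. By Markov's inequality, the event
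$$\mathcal G=\{H\le3n+\log_2(8/\epsilon)\}$$
has probability at least $1-\epsilon/8$ under every $\theta$. Since $\epsilon^2\log_2(8/\epsilon)\le1$, on $\mathcal G$ we have
$$\prod_i\sqrt{L_{2i-1}L_{2i}}\ge e^{-1/\delta},\qquad\text{where }\delta=\frac1{1+4n\epsilon^2}.\tag{5}$$

*A sparse prior.* Perturb each pair independently with probability $\delta$, choosing its orientation uniformly. Put $\bar L_i=(L_{2i-1}+L_{2i})/2$. The mixture has likelihood ratio $\mathcal L=\prod_i(1-\delta+\delta\bar L_i)$.

For every $y\ge0$,
$$1-\delta+\delta y\ge\min\{y,1\}^\delta\,\big(1+\delta(y-1)_+\big).$$
This is the weighted AM–GM inequality when $y\le1$, and an equality when $y\ge1$. We also have
$$\min\{\bar L_i,1\}\ge\sqrt{L_{2i-1}L_{2i}},\qquad 2(\bar L_i-1)_+\ge(L_{2i-1}-2)_++(L_{2i}-2)_+ .$$
Together with (5) and $\prod_i(1+y_i)\ge\sum_iy_i$ for $y_i\ge0$, these inequalities give
$$\mathcal L\ge\frac\delta{2e}\sum_{k\le2J}(L_k-2)_+\qquad\text{on }\mathcal G.\tag{6}$$

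*Adding the contributions of the classes.* Each event $E_k=\{Z_I=0,\ k\in S_I\}$ is contained in $\{Z_I=0,\ S_I\ne\emptyset\}$. By (6) and Lemma 5, the prior mean of $F$ is at least
$$\begin{aligned}
\frac\delta{2e}\sum_{k\le2J}\mathbb E_0\big[(L_k-2)\mathbf 1_{E_k\cap\mathcal G}\big]
&\ge\frac\delta{2e}\sum_{k\le2J}\Big(q_k(\theta^{(k)})-\frac\epsilon8-2q_k(0)\Big)\\
&\ge\frac\delta{2e}\Big(\frac{2K}3\cdot\frac\epsilon4-\frac{2K\epsilon}{24}\Big)=\frac{\delta K\epsilon}{24e}.
\end{aligned}$$
Finally, $\delta\ge1/(5n\epsilon^2)$ and $120e<330$. ∎

*Proof of Theorem 1(a).* The assumptions ensure that $\epsilon\le1/2$ and $n\epsilon^2\ge1$. By (3), $R_1(P_0)\le\sigma$ implies $\bar q(0)\le\epsilon/24$. Lemma 6 and (3) then give
$$\max R_0\ge\frac K{31680\,n\sigma}-48\sigma .$$
Since $\sigma\le c_0^2K/(n\sigma)$, the claim holds for $c_0\le10^{-5}$. ∎

### A.2 Proof of the Lower Bound in Theorem 2

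The term in $d$ follows from Assouad's method (see Tsybakov, 2009), combined with a Lagrangian bound.

**Lemma 7.** *Let $D=\lfloor d\rfloor$ and $\epsilon=\min\{1/2,\sqrt{D/(128n)}\}$. Then $R^*_\lambda\ge\epsilon/24$.*

*Proof.* If $\lambda\ge1/2$, put $A=[J]$ and $A'=\{J+1,\dots,2J\}$. Otherwise put $A=\{1\}$ and $A'=\emptyset$. In both cases $c_\lambda(A)\ge1/3$. Let $\chi=2\gamma p/(1-\epsilon)$, so that $\chi\le4\gamma p\le p$.

Again $X=(Z,U)$ with $U$ independent and uniform. The label at the *pure* point $Z=k$ is $k$. This point has mass $p-\chi$ for $k\in A$, mass $4p-\chi$ for $k\in A'$, and mass $4p$ otherwise. The remaining mass $p_0\ge1/2$ is spread uniformly over the *ambiguous* points $(i,s)\in[D]\times\{\pm1\}$. Put $\beta=\chi/p_0\le1/(4K)$.

For $\omega\in\{\pm1\}^D$, the label law at $(i,s)$ gives probability $\beta(1+\epsilon\omega_is)$ to each class in $A$ and probability $\beta(1-\epsilon\omega_is)$ to each class in $A'$. The rest is OOD. Classes in $A$ then have total probability $p$, and the other normal classes have total probability $4p$.

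At $(i,s)$, let $h_\omega$ output $A$ if $\omega_is=1$ and $\emptyset$ otherwise. At the pure point $k$ it outputs $\{k\}$, with one exception: for $k\notin A$, it uses $U$ to output $\emptyset$ just often enough that $m_k(h_\omega)=\gamma$. This is possible because $\chi\le4\gamma p$. For $k\in A$, the missed mass is $\chi(1-\epsilon)/2=\gamma p$. Thus every constraint is tight under the law indexed by $\omega$. Let $\mathcal H$ consist of these $2^D\le N$ predictors.

Set $\mu_k=c_\lambda(A)/(|A|\beta)\ge1$ for $k\in A$, and $\mu_k=c_\lambda(\{k\})\le1$ otherwise. Define
$$\psi_x(S)=c_\lambda(S)-\sum_{k\in S}\mu_kP(Y=k\mid X=x).$$
Validity and tightness of the constraints imply
$$R_\lambda\ge\mathbb E\big[\psi_{X_I}(S_I)-\psi_{X_I}(h_\omega(X_I))\big].$$

At pure points, $h_\omega$ minimizes $\psi_x$. At ambiguous points, put $y(S)=|S\cap A|/|A|$ and note that
$$c_\lambda(S)\ge y(S)c_\lambda(A)+\lambda|S\setminus A|/K .$$
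Each class in $A'$ contributes at most $3\beta/2\le\lambda/K$ to the sum in $\psi_x$. Consequently $\psi_x(S)\ge-\epsilon\omega_is\,c_\lambda(A)y(S)$, with equality at $\emptyset$ and at $A$. It follows that
$$R_\lambda\ge\frac\epsilon6\cdot\frac1{2D}\sum_{i,s}\mathbb E\Big[\big|y(S_I)-\mathbf 1\{\omega_is=1\}\big|\ \Big|\ Z_I=(i,s)\Big].\tag{7}$$

Flipping $\omega_i$ changes the feedback law only at $(i,\pm1)$. There, any arm has KL divergence at most $16\beta\epsilon^2$, by the Bernoulli bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. This includes the OOD arm: its law is unchanged if $A'\neq\emptyset$, and otherwise it is equivalent to arm $1$. The chain rule bounds the divergence between the two histories by
$$16T\chi\epsilon^2/D\le64n\epsilon^2/D\le1/2 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The history before round $I$ is independent of $Z_I$. Hence each expectation in (7), averaged over uniform $\omega$, is at least $1/4$. ∎

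*Proof of the lower bound.* Take
$$\epsilon=\tfrac1{400}\min\Big\{1,\ \max\big\{\sqrt{(1-\lambda)K/n},\ K/n\big\}\Big\}.$$
By Lemma 7, it suffices to prove $R^*_\lambda\ge c_0\epsilon$. If $n\epsilon^2<1$, this already follows from that lemma.

Otherwise use the hard instance of Section 3. If $\bar q(0)>\epsilon/24$, then (3) gives regret at least $\epsilon/48$. If not, Lemma 6 gives $F(\theta)\ge K/(330n\epsilon)$ for some $\theta$. Because $F\le1$, this rules out $\epsilon\le K/(400n)$. Therefore $\epsilon\le\sqrt{(1-\lambda)K/n}/400$, and (3) gives
$$R_\lambda(P_\theta)\ge\frac{(1-\lambda)K}{660\,n\epsilon}-\epsilon\ge\epsilon .\qquad∎$$

### A.3 Proof of the Upper Bound in Theorem 2

We first analyze Steps 1–3 run to completion. Let $h^*$ be the best feasible predictor. The recall arguments do not use its existence.

**Lemma 8 (Audits).** *Suppose a fixed predictor or mixture has violation $v$ on the audited class.*

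*(i) If $v\ge\tau_j$, a level-$j$ audit fails to flag it with probability at most $e^{-(1+v)}\le1/2$.*

*(ii) For every $v$, we have $\sum_j\tau_j\,\mathbb P(\text{flag at level }j)\le8v_++2\epsilon$.*

*Proof.* Let $b_j$ be the number of draws in the audit. In (i), the threshold is at most $1-\tau_j/6$ times the mean $\gamma(1+v)$. Chernoff's bound gives failure probability at most $\exp(-b_j\gamma(1+v)\tau_j^2/72)\le e^{-(1+v)}$.

In (ii), the levels with $\tau_j<4v$ contribute at most $8v_+$. At every other level, the mean is at most $\gamma(1+\tau_j/4)$, and the threshold is at least $1+\tau_j/6$ times this value. The flag probability is then at most $\exp(-b_j\gamma\tau_j^2/108)\le4^{-j}$. These levels contribute at most $2\epsilon$. ∎

Define the average violation $V(h)=K^{-1}\sum_kv_k(h)_+$.

**Lemma 9 (Step 1).** *We have*
$$\mathbb E\max_h\big[c_\lambda(h)+32V(h)-a(h)\big]\le481\epsilon,\qquad \mathbb E\,a(h^*)\le c_\lambda(h^*)+288\epsilon .$$

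*Proof.* If $W$ is a sum of independent $[0,1]$-valued variables, then $\mathbb E\,e^{\mathbb EW/2-W}\le1$. By Jensen's inequality, any family of at most $2^s$ such sums satisfies
$$\mathbb E\max(\mathbb EW-2W)\le2s .\tag{8}$$

For every real $v$,
$$v_+\le\epsilon+\sum_j\tau_j\mathbf 1\{v\ge\tau_j\}+(v-3)_+ .$$
Let $f_j=\mathbb E\hat f_j$. By Lemma 8(i), the fraction of classes with $v_k(h)\ge\tau_j$ is at most $2f_j(h)$. Also,
$$(v_k-3)_+\le2(\hat m_k/\gamma-2)_++(m_k-2\hat m_k)_+/\gamma .$$
Consequently
$$V(h)-\hat V(h)\le\epsilon+2\sum_j\tau_j\big(f_j(h)-2\hat f_j(h)\big)+\frac1{K\gamma}\max_{A\subseteq[K]}\sum_{k\in A}\big(m_k(h)-2\hat m_k(h)\big).$$

Apply (8) over $h$ at each level, and over the pairs $(h,A)$ in the last term. This gives
$$\mathbb E\max_h\big(V(h)-\hat V(h)\big)\le\epsilon+4\sum_j\tau_j3^{-j}+\frac{2(d+K)}{K\gamma b}\le15\epsilon .$$
Hoeffding's maximal inequality gives $\mathbb E\max_h(c_\lambda(h)-\hat c(h))\le\epsilon$. The first claim follows.

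For $h^*$, Lemma 8(ii) gives $\sum_j\tau_jf_j(h^*)\le2\epsilon$. Since $m_k(h^*)\le\gamma$ and $(y-1)_+\le y^2/4$,
$$\mathbb E\big(\hat m_k(h^*)/\gamma-2\big)_+\le\frac{\operatorname{Var}\hat m_k(h^*)}{4\gamma^2}\le\frac\epsilon4 .$$
Thus $\mathbb E\hat V(h^*)\le9\epsilon$, which proves the second claim. ∎

**Lemma 10 (Step 2).** *Conditionally on Step 1,*
$$\mathbb E\big[a(\bar Q)+8\rho\hat z\big]\le a(h^*)+112\epsilon,\qquad \mathbb E\big(v_k(\bar Q)-\zeta\big)_+\le5\epsilon\quad(k\in[K]).$$

*Proof.* Put $\Lambda=(\gamma M)^{-1}\sum_i\ell_i(Q_i)$.

*The class weights.* Define
$$\Phi(G)=\min_{\nu>\max_kG_k}\Big\{\nu+\sum_{k=0}^K\frac1{\eta^2(\nu-G_k)}\Big\}.$$
The minimizer at $G_{i-1}$ is $\nu_i$. Also $\Phi(G)\ge\max_kG_k$ and $\Phi(0)=2\sqrt{K+1}/\eta\le3K/u$.

Since $\pi_{i,k}\ge\sqrt{w_{i,k}/K}$, we have
$$\frac{g_{i,k}(Q_i)}{\nu_i-G_{i-1,k}}=\eta\sqrt{w_{i,k}}\,g_{i,k}(Q_i)\le u .$$
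The same bound holds for $k=0$. We may therefore bound $\Phi(G_i)$ by its objective at $\nu_i$, which gives $\Phi(G_i)-\Phi(G_{i-1})\le\ell_i(Q_i)/(1-u)$. Summing and using $\gamma M\ge K/u^2$ yields
$$\Lambda\ge(1-u)(1+\hat z-3u).\tag{9}$$

*The predictor weights.* Let $W_i=\sum_h\exp(-u[i\gamma a(h)/\kappa+\sum_{l\le i}\ell_l(h)])$, and let $W_i'$ be the normalizer of $Q_i$. Jensen's inequality gives $W_{i-1}/W_i'\ge e^{u\gamma a(Q_i)/\kappa}$. Since $0\le\ell_i\le3$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we have $W_i/W_i'\le e^{-u(1-2u)\ell_i(Q_i)}$. Telescope these bounds, and bound $W_M$ below by the term of $h^*$. With $\gamma M\ge d/u^2$, this gives
$$\frac{a(\bar Q)}\kappa+(1-2u)\Lambda\le\frac{a(h^*)}\kappa+\frac1{\gamma M}\sum_i\ell_i(h^*)+u .$$
Each $\ell_i(h^*)$ has conditional mean at most $\gamma$. By (9) and $u\le1/8$, we have $(1-2u)\Lambda\ge1-6u+\hat z/2$. Hence
$$\mathbb E\big[a(\bar Q)+\kappa\hat z/2\big]\le a(h^*)+7\kappa u .$$
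Here $\kappa/2=8\rho$ and $7\kappa u=112\sqrt\rho\,\epsilon\le112\epsilon$, which proves the first claim.

*The remaining violation.* For $k\in[K]$, the variable $g_{i,k}(Q_i)$ lies in $[0,2K]$ and has conditional mean $m_k(Q_i)$. Its conditional Laplace transform at $u/K$ is therefore at most $\exp(-(u/K)(1-u)m_k(Q_i))$. It follows that
$$\xi=\frac uK\big[(1-u)Mm_k(\bar Q)-G_{M,k}\big]$$
satisfies $\mathbb Ee^\xi\le1$. In particular, $\mathbb P(\xi>y)\le e^{-y}$ and $\mathbb E(1+\xi_+)^2\le5$.

By the definition of $\xi$, we have $(1-u)(1+v_k(\bar Q))\le1+\hat z+u\xi_+$. Thus $v_k(\bar Q)\le2\hat z+2u(1+\xi_+)$. Now use $\zeta=2\hat z+u^2/\epsilon$ and $(y-s)_+\le y^2/(4s)$ for $s>0$ to obtain
$$\big(v_k(\bar Q)-\zeta\big)_+\le\epsilon(1+\xi_+)^2 .$$
Taking expectations proves the second claim. ∎

**Lemma 11 (Step 3).** *Averaged over Steps 1–3, the final rule has recall at least $1-\gamma$ for every class and loss at most $c_\lambda(h^*)+900\epsilon$.*

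*Proof.* Condition on Steps 1 and 2. Write $v=v_k(\bar Q)$ and $y=\min\{v,\zeta\}$, so that $v=y+(v-\zeta)_+$. We claim that
$$(1+v)(1-\mathbb Er_k)\le1+\epsilon+(v-\zeta)_+ .\tag{10}$$
There are three cases.

- If $y<\epsilon$, the claim follows from $r_k\ge0$.
- If $\epsilon\le y<1/4$, take the level with $\tau_j\le y<2\tau_j$. Lemma 8(i) gives $\mathbb Er_k\ge\rho_j\cdot\frac12\cdot4\tau_j/\rho_j\ge y$. The left side of (10) is then at most $1+v-y$.
- If $y\ge1/4$, the level with $\tau_j=1/4$ audits every class, and a flag sets $r_k=1$. The left side is at most $(1+v)e^{-(1+v)}\le1$.

By (10) and Lemma 10, the overall miss rate is at most $\gamma(1-6\epsilon)(1+6\epsilon)\le\gamma$.

For the loss, Lemma 8(ii) gives $\mathbb Er_k\le32v_++8\epsilon$. At every level used in Step 3,
$$\frac{4\tau_j}{\rho_j}\le4\max\Big\{\tau_j,\frac\epsilon\rho\Big\}\le4\zeta .$$
Therefore $(1-\lambda)\max_kr_k\le4\rho\zeta=8\rho\hat z+4\epsilon$.

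The added set is nonempty with probability $\max_kr_k$, and $c_\lambda$ is subadditive. Convexity gives $K^{-1}\sum_kv_k(\bar Q)_+\le V(\bar Q)$. Including the probability $6\epsilon$ of outputting $[K]$, the expected loss is at most
$$\mathbb E\big[c_\lambda(\bar Q)+32V(\bar Q)+8\rho\hat z\big]+18\epsilon .$$
By Lemmas 9 and 10, this is at most $c_\lambda(h^*)+(481+112+288+18)\epsilon$. ∎

*Proof of the upper bound.* Consider an epoch of length $T'$, and complete any unfinished run on an auxiliary independent stream. The set actually predicted in the next epoch contains the set predicted by the completed run. Lemma 11 therefore gives recall at least $1-\gamma$ in every round.

Each round completes the pending draw with conditional probability at least $p$. Since $B(\epsilon)\le pT'/2$, Chernoff's bound shows that the run is unfinished with probability at most
$$e^{-pT'/8}\le e^{-1/\epsilon^2}\le\epsilon .$$
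Every round $t$ of the next epoch satisfies $t<4T'$. By (1) and the choice of $\epsilon$, its expected excess loss is at most
$$C\min\Big\{1,\ \sqrt{\frac{d+(1-\lambda)K}{\gamma pt}}+\frac K{\gamma pt}\Big\}.$$
This bound also holds when no admissible $\epsilon$ exists, since it is then of constant order.

Taking $t=T$ gives the last-round bound, and averaging over $t\le T$ gives the bound on $R_\lambda^*$. For $n\ge K^3$, we have $(K/n)\log(e+n/K)\le Cn^{-1/2}\le C\Delta$. ∎

### A.4 Remaining Proofs

For a sum $W$ of independent $[0,1]$-valued variables and $0<s\le1$, the standard exponential-moment bounds are
$$\mathbb E\,e^{s((1-s)\mathbb EW-W)}\le1,\qquad \mathbb E\,e^{s(W-(1+s)\mathbb EW)}\le1 .\tag{11}$$

*Proof of Proposition 3.* Fix $\epsilon\le1/4$. Compute $\hat m_k$ from $b=\lceil\log(NK+1)/(\gamma\epsilon^2)\rceil$ examples of each class, and $\hat c$ from $\lceil d/\epsilon^2\rceil$ contexts. Put $\hat z(h)=\max_k(\hat m_k(h)/\gamma-1)_+$, and let $\hat h$ minimize $\hat c+\hat z$. Predict $\hat h(x)$ with probability $(1-2\epsilon)/(1+\hat z(\hat h))$, and $[K]$ otherwise.

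Let $\xi=\max_{h,k}((1-\epsilon)m_k(h)-\hat m_k(h))_+/\gamma$. By (11) and Jensen's inequality, $\mathbb E\xi\le\epsilon$ and $\mathbb E\hat z(h^*)\le2\epsilon$. Since $(1-\epsilon)m_k(\hat h)\le\gamma(1+\hat z(\hat h)+\xi)$, each miss rate is at most
$$\gamma(1-2\epsilon)\frac{1+\epsilon}{1-\epsilon}\le\gamma .$$
The expected loss is at most $\mathbb E[c_\lambda(\hat h)+\hat z(\hat h)]+2\epsilon\le c_\lambda(h^*)+5\epsilon$.

Use the same epochs as before, choosing the smallest dyadic $\epsilon\le1/4$ with $b\le pT'/2$. Some class has too few examples with probability at most $Ke^{-pT'/8}\le K^{1-1/\epsilon^2}\le\epsilon$. In that case, or if there is no such $\epsilon$, predict $[K]$. Averaging over rounds gives the claim. ∎

*Proof of Theorem 1(b) and (c).* On the hard instance the comparator is the same for all $\lambda$, so $R_\lambda=\lambda R_1+(1-\lambda)R_0$. By (3), a valid learner has $R_0,R_1\ge-48\sigma$. Therefore, if $0<1-\lambda\le1/192$ and $R_\lambda\le\sigma/4$, then
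$$R_1\le\sigma,\qquad R_0\le\frac{49\sigma}{1-\lambda}.\tag{12}$$

For (b), Theorem 2 gives $R_\lambda\le C_1\sqrt{(1+(1-\lambda)K)/n}$ for an absolute constant $C_1\ge1$. Choose $1-\lambda=n\sigma^2/(32C_1^2K)$. This is at most $1/192$, and $R_\lambda\le\sigma/4$ once $\sigma\ge6C_1n^{-1/2}$. Now apply (12).

For (c), choose $1-\lambda=1/192$ and apply Proposition 3 and (12). ∎

*Proof of Corollary 4.* Given scores $f$, put $s_k=\min\{1,(1+f^k)_+/2\}$ and $S=\{k:s_k>U'\}$, with $U'$ uniform on $[0,1]$. Then $2\,\mathbb Ec_\lambda(S)$ is at most the hinge loss of $f$, and $2\,\mathbb P(k\notin S)\le(1-f^k)_+$. Both are equalities when $f\in[-1,1]^K$.

Now replace $S$ by $[K]$ with probability $\alpha$. By (2), the resulting learner is valid, and its loss has increased by at most $\alpha$. Applying the lower bounds to this learner proves (a).

For (b), let $\hat m_k$ be the miss rate of $h_0$ on the realized sample, taken to be zero for an absent class. Put
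$$\hat r=\min\big\{1,\ \max_k(\hat m_k/\gamma-1)_+\big\}.$$
Then $(1-\hat r)\hat m_k\le\gamma$, so $f_{\hat r}$ is feasible on the sample. Its expected sample loss is at most $2c_\lambda(h_0)+2\,\mathbb E\hat r$.

Write $s=\sqrt{\log(K+1)/n}$ and $\bar v=\epsilon\mathbf 1\{\theta\ne0\}$, so that $v_k(h_0)\le\bar v$. We claim that $\mathbb E\hat r\le\bar v+5s$. This is trivial for $s>1/4$.

For $s\le1/4$, every class appears at least $pT/2$ times, except with probability at most $Ke^{-n/2}\le s$. Given such labels, (11) and Jensen's inequality yield
$$\mathbb E\max_k\big(\hat m_k-(1+s)m_k(h_0)\big)_+/\gamma\le2s .$$
Hence $\mathbb E\hat r\le(1+s)(1+\bar v)-1+3s\le\bar v+5s$, as claimed.

For the valid learner constructed above, it follows that
$$R_\lambda^{\rm hinge}/2+\alpha+5s\ge\mathbb E\,c_\lambda(S_I)-c_\lambda(h_0)-\bar v .$$
By (4), the left side satisfies both inequalities in (3). These inequalities and Lemma 6 are all that the proof of Theorem 1(a) uses. ∎
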